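\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{lem}{Lemma}[section]
\newtheorem{theo}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\Sy}{{\mathcal S}}
\newcommand{\St}{{\mathcal Z}}
\newcommand{\Pa}{{\mathcal C}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\pf}{\noindent{\bf Proof:} }
\numberwithin{equation}{section}

\title{Large deviations for the eigenvectors\\ of Wishart processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Let $X$ be a real Wishart process of size $n$ and integer dimension $p$, with $p/n\to\delta>1$. We prove a sample path large deviation principle, at speed $n$, for the spectral measure of $X_t$ in finitely many fixed directions, jointly with the eigenvalues lying outside the limiting spectrum. The initial matrices are deterministic and bounded, with convergent spectral data and finitely many limiting outliers. No regularity is required of their limiting spectrum. The rate function is the explicit quadratic action given by exponential martingales, and the lower bound holds at every path. The main step is to lift a curve of spectral measures to matrices without increasing its length. As an application, we show that it is superexponentially unlikely for bulk eigenvectors to be localized in a given direction during a positive amount of time.
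\end{abstract}

\section{Introduction}
Let $B$ be a $p\times n$ matrix of independent real Brownian motions and $Y_0$ a deterministic matrix of the same size. Set
\begin{equation}\label{model}
Y_t=Y_0+n^{-1/2}B_t,\qquad X_t=Y_t^*Y_t,\qquad t\le T,
\end{equation}
where $M^*$ is the transpose of $M$. Throughout, $n\to\infty$ and $p/n\to\delta\in(1,\infty)$. Then $X$ is a Wishart process (Bru \cite{Bru2}): for some $n\times n$ Brownian matrix $W$,
$$dX_t=n^{-1/2}\big(\sqrt{X_t}\,dW_t+dW_t^*\sqrt{X_t}\big)+\frac pn\,I_n\,dt .$$
Fix $m\ge1$ and let $E$ be the matrix whose columns are the first $m$ basis vectors (of any $\R^k$, $k\ge m$). The corner $E^*X_tE$ is a Wishart process of fixed size $m$ with small noise. Donati-Martin \cite{DM} obtained its large deviation principle (LDP) from exponential martingales, extending the scalar case of \cite{DRYZ}. This corner is the first moment of the spectral measure
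\begin{equation}\label{spec}
\mu^n_t=\sum_{i=1}^n (E^*u_i(t))(E^*u_i(t))^*\,\delta_{\lambda_i(t)},
\end{equation}
where $\lambda_i(t)$ and $u_i(t)$ are the eigenvalues and orthonormal eigenvectors of $X_t$. We look for an LDP for the whole process $\mu^n$, that is, for the motion of the eigenvectors seen from $m$ fixed directions.

The eigenvector dynamics goes back to Bru \cite{Bru1}. For its typical behaviour, in Wishart and related models, see \cite{Bi,ABB,BY}. Sample path large deviations in high dimension are known for eigenvalues: at speed $n^2$ for the empirical measure \cite{CDG,GZ,GH}, and at speed $n$ for the largest eigenvalue of a Hermitian Brownian motion (Donati-Martin and Ma\"\i da \cite{DMM}). For eigenvectors, the results we know of concern a single time. Gamboa, Nagel and Rouault \cite{GNR1,GNR2} treat the spectral measures of invariant ensembles and deduce sum rules of Killip--Simon type. Rank one deformations are studied in \cite{BG,NR}. For extreme eigenvalues of more general Gaussian models, again at a single time, see \cite{McK,BoG,GHR}.

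There are two obstacles to a dynamical result. First, the covariance of $\mu^n$ is quadratic in $\mu^n$, so the usual convexity argument for smoothing a path of finite action is not available. The same difficulty occurs in the Kipnis--Marchioro--Presutti model, where it restricts the lower bound of \cite{BGL} to regular paths. Second, the action suggested by the martingales of $\mu^n$ alone is not the true rate function (Proposition \ref{naive}). One must also follow the eigenvalues outside the limiting spectrum, including those to which $\mu^n$ gives no weight.

We now define the state space. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the Hilbert--Schmidt norm, and $\Sy_m$, $\Sy_m^+$ for the symmetric and the non-negative $m\times m$ matrices. Assume that $\|Y_0\|$ is bounded and that the empirical eigenvalue distribution of $X_0$ converges to $\rho_0$. Then that of $X_t$ converges to a law $\rho_t$, the law of the free Wishart process \cite{CD}. Let $\Sigma_t$ be its support. The set ${\cal O}=\{(t,x):x\notin\Sigma_t\}$ is open in $[0,T]\times\R$ (see Section 2).

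A {\it state} at time $t$ is a pair $z=(\mu,\zeta)$ of measures, carried by a bounded part of $\R_+$, such that:
\begin{itemize}
\item $\mu$ takes its values in $\Sy_m^+$ and has total mass $I_m$;
\item $\zeta$ is an integer valued, locally finite measure on $\R\setminus\Sigma_t$, whose atoms are called {\it outliers};
\item $\rk\mu(U)\le\zeta(U)$ for every Borel set $U\subset\R\setminus\Sigma_t$.
\end{itemize}
Let $\St_t$ be the set of these states. A matrix $Y$ with at least $m$ columns has a state $\sigma_t(Y)$. It consists of the spectral measure \eqref{spec} of $Y^*Y$ and the counting measure of the eigenvalues of $Y^*Y$ outside $\Sigma_t$.

A {\it test function} at time $t$ is a pair $f=(\phi,\psi)$, where $\phi$ is a polynomial with coefficients in $\Sy_m$ and $\psi\in C_c^\infty(\R\setminus\Sigma_t)$. We put
$$\langle z,f\rangle=\int\tr(\phi\,d\mu)+\int\psi\,d\zeta .$$
Let $H$ be the space of families $f=(\phi_t,\psi_t)_{t\le T}$ in which $\phi$ has bounded degree and $C^1$ coefficients, and $\psi\in C_c^\infty({\cal O})$. The set $\{(t,z):z\in\St_t\}$ carries the topology generated by $t$ and the maps $\langle z,f_t\rangle$, $f\in H$. Thus the moments of $\mu$ converge, which implies weak convergence, and $\zeta$ converges vaguely. Countably many $f$ suffice, so this topology comes from a separable metric $d_\St$. We denote by $\Pa$ the space of continuous paths $t\mapsto z_t\in\St_t$ with supports bounded uniformly in $t$, with the uniform metric.

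Write $\phi[x,y]$ and $\phi[x,x,y]$ for divided differences. The drift is ${\cal L}_tf=(L_t\phi,\beta_t\psi')$, where
$$L_t\phi(x)=\delta\phi'(x)+\int(x+y)\,\phi[x,x,y]\,\rho_t(dy),\qquad
\beta_t(x)=\delta+\int\frac{x+y}{x-y}\,\rho_t(dy).$$
The covariance is the non-negative quadratic form
\begin{equation}\label{Gamma}
\begin{split}
\Gamma_z(f)={}&2\iint(x+y)\tr\big(\phi[x,y]\,\mu(dx)\,\phi[x,y]\,\mu(dy)\big)\\
&+8\int x\psi'(x)\tr\big(\phi'(x)\mu(dx)\big)+4\int x\psi'(x)^2\,\zeta(dx).
\end{split}
\end{equation}
For $z\in\Pa$ and $f\in H$, set
$$G_{s,t}(z;f)=\langle z_t,f_t\rangle-\langle z_s,f_s\rangle-\int_s^t\langle z_r,(\partial_r+{\cal L}_r)f_r\rangle\,dr .$$
Our main result is the following.

\begin{theo}\label{main}
Let $p/n\to\delta\in(1,\infty)$. Assume that $\|Y_0\|$ is bounded, that the empirical distribution of $X_0$ converges to some $\rho_0$, and that $\sigma_0(Y_0)$ converges to a state $z^{\rm in}$ with finitely many outliers. Then $Z^n=(\sigma_t(Y_t))_{t\le T}$ satisfies an LDP in $\Pa$, with speed $n$ and good rate function
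\begin{equation}\label{rate}
I(z)=\sup_{f\in H}\Big\{G_{0,T}(z;f)-\frac12\int_0^T\Gamma_{z_t}(f_t)\,dt\Big\}
\end{equation}
if $z_0=z^{\rm in}$, and $I(z)=\infty$ otherwise.
\end{theo}

\noindent{\bf Remarks:}
\begin{enumerate}
\item The action is local in time. It is half the integral of the squared norm of $\dot z_t-{\cal L}_t^*z_t$, for the norm dual to $\Gamma_{z_t}$ (Proposition \ref{speed}). In the absence of outliers, $\Gamma$ is an $H^{1/2}$ form with weight $(x+y)\,\mu\otimes\mu$.
\item For $f_t=(h_tx,0)$ we get $\Gamma=4\tr(h\varphi h)$, where $\varphi=\int x\,d\mu$. The expression in braces is then the functional used in \cite{DM}.
\item The law $\rho_0$ is any compactly supported law on $\R_+$, and the columns of $E$ need not be eigenvectors of $X_0$. We do not treat $\delta\le1$ or non-integer dimensions $p$.
\end{enumerate}

Section 2 is devoted to exponential tightness. In Section 3 we prove the upper bound and reduce the lower bound to a deterministic lifting theorem, which is proved in Section 4. Section 5 contains two applications. Two approximation lemmas are given in the Appendix.

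\section{Exponential tightness}
We first recall two known facts. Let $g_t(w)=\int(w-y)^{-1}\rho_t(dy)$. By the Markov property, starting from $\rho_s$ at time $s$ produces the same laws $\rho_t$, $t\ge s$.

\medskip\noindent
{\bf (F1)} (Dozier and Silverstein \cite{DS1,DS2}, Capitaine \cite[Theorem 1.3 and Section 2.1]{Ca}.) The empirical distribution of $X_t$ converges in probability to a compactly supported law $\rho_t$. For $t>0$, we have $0\notin\Sigma_t$, and $g_t$ extends continuously to the closed upper half plane. In particular $\rho_t$ has a continuous density $\varrho_t$. For $s\le t$, set
\begin{equation}\label{omega}
c=c_{s,t}(w)=1-(t-s)g_t(w),\qquad \omega_{s,t}(w)=c^2w-(\delta-1)(t-s)c .
\end{equation}
The map $\omega_{s,t}$ sends $\R\setminus\Sigma_t$ injectively into $\R\setminus\Sigma_s$. On $\R\setminus\Sigma_t$ we have $\omega_{s,t}'>0$, $c>0$ and $g_s\circ\omega_{s,t}=g_t/c$.

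\medskip\noindent
{\bf (F2)} If the spectrum of $X_0$ is contained in $\Sigma_0$, then the spectrum of $X_t$ converges in probability to $\Sigma_t$, for the Hausdorff distance.

\medskip
Fact (F2) is a case of the strong asymptotic freeness of a GOE matrix and a strongly convergent deterministic family (\cite[Section 4.2]{FSW}, the real version of \cite{Ma}). Indeed, $X_t\oplus(-I_p)$ is a polynomial, with convergent coefficients, in three matrices of size $n+p$: a GOE matrix, the projection on the first $n$ coordinates, and the symmetric matrix with off-diagonal blocks $Y_0^*,Y_0$. The last two converge strongly, because they split into $2\times2$ blocks indexed by the singular values of $Y_0$ and $p-n$ zero blocks.

By L\'evy's maximal inequality and the usual bound on the norm of a Gaussian matrix, there is a constant $C$ such that, for each $\tau>0$,
\begin{equation}\label{modulus}
\PP\Big(\sup_{|t-s|\le\tau}\|B_t-B_s\|\le C\sqrt{n\tau}\Big)\longrightarrow1 .
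\end{equation}
Together with (F1), (F2) and Weyl's inequality, this shows that $\rho_t$ is weakly continuous and $\Sigma_t$ is Hausdorff continuous in $t$. Hence ${\cal O}$ is open.

Call a sequence of states $z^j\in\St_{t_j}$ {\it bounded} if the supports stay in a bounded set and, for each $\eta>0$, the number of outliers at distance more than $\eta$ from $\Sigma_{t_j}$ stays bounded. A convergent sequence with bounded supports is bounded. Call a norm bounded sequence of matrices {\it almost of finite rank} if, for each $\eta>0$, it is the sum of a sequence of norm at most $\eta$ and a sequence of bounded rank. A sequence which is bounded for $\|\cdot\|_2$ has this property.

\begin{lem}\label{compact}
a) A bounded sequence of states has a convergent subsequence.

\noindent b) Let $\|Y^j\|$ be bounded, $\|\tilde Y^j-Y^j\|\to0$, and $t_j,\tilde t_j\to t$. If $\sigma_{t_j}(Y^j)\to z$, then $\sigma_{\tilde t_j}(\tilde Y^j)\to z$.

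\noindent c) Adding a sequence almost of finite rank to a norm bounded sequence of $p\times n$ matrices preserves the boundedness of the states and the limit of the empirical distributions.
\end{lem}
\pf a) Extract weak and vague limits. The rank condition passes to the limit on compact intervals of $\R\setminus\Sigma_t$ whose endpoints are not atoms, since the rank is lower semicontinuous. This implies it for all Borel sets.

b) This is clear for the moments of $\mu$. For $\zeta$, use Weyl's inequality and the fact that only a bounded number of eigenvalues lie near the support of a given $\psi$.

c) A perturbation of norm $\eta$ moves the singular values by at most $\eta$. A perturbation of rank $k$ changes their number in an interval by at most $2k$. Finally, the complement of the $\eta$-neighbourhood of $\sqrt{\Sigma_t}$ consists of $O(1/\eta)$ intervals. $\Box$

\medskip
For $p\times n$ matrices $Y^n$ and $z\in\St_t$, we write $Y^n\Rightarrow z$ if $\|Y^n\|$ is bounded, the empirical distribution of $(Y^n)^*Y^n$ tends to $\rho_t$, and $\sigma_t(Y^n)\to z$. For random matrices, ``$Y^n\Rightarrow z$ in probability'' means that $\|Y^n\|\le C$ with probability tending to $1$ and that both limits hold in probability. All our statements about such sequences also hold along subsequences.

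\begin{prop}\label{tight}
Assume that $Y_0\Rightarrow z^{\rm in}$, and let $L>0$. There are sets of paths ${\cal G}_n$, with $\PP(Y\notin{\cal G}_n)\le e^{-Ln}$ for large $n$, such that, for any $y^n\in{\cal G}_n$ and any $t_n,\tilde t_n\to t$:
\begin{itemize}
\item[i)] $\|y^n_{t_n}\|$ is bounded and $\|y^n_{t_n}-y^n_{\tilde t_n}\|\to0$;
\item[ii)] the empirical distribution of $(y^n_{t_n})^*y^n_{t_n}$ tends to $\rho_t$;
\item[iii)] the sequence $\sigma_{t_n}(y^n_{t_n})$ is bounded.
\end{itemize}
Moreover, there is a compact set ${\cal K}_L\subset\Pa$ of paths starting from $z^{\rm in}$ such that, for each neighbourhood $U$ of ${\cal K}_L$ and all large $n$, $Y\in{\cal G}_n$ implies $Z^n\in U$.
\end{prop}
\pf Define $\bar Y_0$ by moving each singular value of $Y_0$ to a nearest point of $\sqrt{\Sigma_0}$. Then $Y_0-\bar Y_0$ is almost of finite rank. Apply (F1) and (F2) to $\bar Y_0$ on finite grids of times, and use \eqref{modulus} between the grid points. A diagonal argument gives closed sets $A_n$ of Brownian paths, of probability tending to $1$, along which $\bar Y_0+n^{-1/2}B$ satisfies i), ii) and iii). Put
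$${\cal G}_n=Y_0+n^{-1/2}A_n+\Big\{k:\ k_0=0,\ \int_0^T\|\dot k_t\|_2^2\,dt\le2L\Big\}.$$
The Gaussian isoperimetric inequality \cite{Bo} gives $\PP(Y\notin{\cal G}_n)\le e^{-Ln}$ as soon as $\PP(A_n)\ge1/2$. Since $\|k_t-k_s\|_2^2\le2L|t-s|$, properties i)--iii) follow from Lemma \ref{compact} c).

By Lemma \ref{compact} a), b) and Ascoli's theorem, every subsequence of the paths $(\sigma_t(y^n_t))_{t\le T}$, $y^n\in{\cal G}_n$, has a limit point in $\Pa$. The set ${\cal K}_L$ of all such limit points is compact, by a diagonal argument, and has the required property. $\Box$

\section{Proof of Theorem \ref{main}}
Proposition \ref{tight} and Subsection 3.1 do not use the finiteness of the number of initial outliers. They apply equally to a process started at a time $s>0$.

\subsection{The upper bound}
Let $f\in H$, with $\phi_t(x)=\sum_kh_k(t)x^k$. For $X=Y^*Y$, set
\begin{equation}\label{F}
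F_t(Y)=\langle\sigma_t(Y),f_t\rangle=\sum_k\tr(h_k(t)E^*X^kE)+\tr\psi_t(X).
\end{equation}
We drop the index $t$. The gradient is
\begin{equation}\label{grad}
\nabla F(Y)=2Y\Big(\psi'(X)+\sum_k\sum_{l<k}X^lEh_kE^*X^{k-1-l}\Big).
\end{equation}
In an eigenbasis $(u_i)$ of $X$, with $V_i=E^*u_i$, this gives
\begin{equation}\label{gradnorm}
\|\nabla F(Y)\|_2^2=\sum_{i,j}2(\lambda_i+\lambda_j)\big(V_i^*\phi[\lambda_i,\lambda_j]V_j+1_{i=j}\psi'(\lambda_i)\big)^2,
\end{equation}
which is $\Gamma_{\sigma_t(Y)}(f)$.

In the same basis, $dX_{ik}\,dX_{kj}=n^{-1}1_{i=j}(1+1_{i=k})(\lambda_i+\lambda_k)\,dt$. Hence, for a smooth scalar function $u$, the drift of $u(X_t)$ is $(L^nu)(X_t)$, where
\begin{equation}\label{Ln}
L^nu(x)=\frac pn\,u'(x)+\frac1n\sum_j(x+\lambda_j)\,u[x,x,\lambda_j]+\frac xn\,u''(x).
\end{equation}
By Proposition \ref{tight} i) and ii), the coefficients of the polynomial $L^n\phi-L_t\phi$ tend to $0$, uniformly in $t$ and on ${\cal G}_n$. For $\psi$, symmetrization gives
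$$\tr(L^n\psi)(X)=\sum_i\Big(\frac pn\psi'(\lambda_i)+\frac{\lambda_i}n\psi''(\lambda_i)\Big)+\frac1{2n}\sum_{i,j}(\lambda_i+\lambda_j)\,\psi'[\lambda_i,\lambda_j].$$
Choose $\eta$ such that $\psi_t$ vanishes within $2\eta$ of $\Sigma_t$ for all $t$. Call an eigenvalue far if its distance to $\Sigma_t$ exceeds $\eta$. On ${\cal G}_n$ the number of far eigenvalues is bounded. In the double sum, pairs of far eigenvalues contribute $O(1/n)$, and pairs with no far eigenvalue contribute $0$. The mixed pairs are handled by ii). We obtain $\tr(L^n\psi)(X)=\sum_i\beta_t(\lambda_i)\psi'(\lambda_i)+o(1)$, uniformly in $t$ and on ${\cal G}_n$.

Let $\Phi(z;f)$ be the expression in braces in \eqref{rate}. It is continuous in $z\in\Pa$, so $I$ is lower semicontinuous. Consider the positive local martingale
$$M_t=\exp\Big(\sqrt n\int_0^t\tr\big(\nabla F_s(Y_s)^*dB_s\big)-\frac n2\int_0^t\|\nabla F_s(Y_s)\|_2^2\,ds\Big).$$
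We have ${\mathbb E}M_T\le1$. By It\^o's formula, $M_T=\exp(n\Phi(Z^n;f)+o(n))$ uniformly on ${\cal G}_n$. Thus, for every open $U\subset\Pa$,
$$\limsup\frac1n\ln\PP(Z^n\in U,\ Y\in{\cal G}_n)\le-\inf_U\Phi(\cdot\,;f).$$
Let $A$ be closed and $a<\inf_{A\cap{\cal K}_L}I$. Cover $A\cap{\cal K}_L$ by finitely many open sets, on each of which some $\Phi(\cdot\,;f)$ exceeds $a$. With $A^c$, they cover a neighbourhood of ${\cal K}_L$. Therefore
\begin{equation}\label{upper}
\limsup\frac1n\ln\PP(Z^n\in A)\le-\min\Big(L,\ \inf_{A\cap{\cal K}_L}I\Big).
\end{equation}
Letting $L\to\infty$ proves the upper bound.

\begin{prop}\label{speed}
If $z_0=z^{\rm in}$, then $I(z)$ is the minimum of $\frac12\int_0^Tv^2$ over the functions $v\ge0$ in $L^2$ such that
\begin{equation}\label{eqspeed}
|G_{s,t}(z;f)|\le\int_s^tv(r)\,\Gamma_{z_r}(f_r)^{1/2}dr\qquad(s<t,\ f\in H),
\end{equation}
with $\min\emptyset=\infty$. Inequality \eqref{eqspeed} then also holds for families $f$ defined only on $[s,t]$.
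\end{prop}
\pf Clearly \eqref{eqspeed} implies $I(z)\le\frac12\int v^2$. Conversely, let $I(z)<\infty$. Replacing $f$ by its multiples, we see that the linear form $G_{0,T}(z;\cdot)$ has norm $\sqrt{2I(z)}$ for the seminorm $(\int\Gamma_{z_r}(f_r)dr)^{1/2}$. By the Riesz theorem, it is represented by a Cauchy sequence $(f^k)$ in $H$. The functions $\Gamma_{z_r}(f^k_r)^{1/2}$ converge in $L^2$ to some $v$, with $\int v^2=2I(z)$. For $\theta\in C^1_c((s,t))$, an integration by parts and the Cauchy--Schwarz inequality give
$$\Big|\int\theta'(r)G_{s,r}(z;f)\,dr\Big|=|G_{0,T}(z;\theta f)|\le\int|\theta(r)|\,v(r)\,\Gamma_{z_r}(f_r)^{1/2}dr .$$
Let $\theta$ increase to the indicator of $(s,t)$. $\Box$

\subsection{The limiting flow}
Let $f=(\phi,\psi)$ be a test function at time $t$. We construct a solution $f_r=Q_{r,t}f$, $r\le t$, of
$$(\partial_r+{\cal L}_r)f_r=0,\qquad f_t=f .$$
Since $L_r$ lowers the degree, the equation for $\phi_r$ is a linear differential equation in finite dimension. For $\psi_r$, note that $\beta_r(x)=\delta-1+2xg_r(x)$. By (F1),
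\begin{equation}\label{char}
\partial_r\omega_{r,t}(x)=\beta_r(\omega_{r,t}(x)),\qquad x\notin\Sigma_t .
\end{equation}
So we take $\psi_r=\psi\circ\omega_{r,t}^{-1}$, extended by $0$. This function is smooth in $(r,x)$ and has compact support in ${\cal O}$.

\begin{prop}\label{flow}
Let $z\in\St_s$ and $s\le t$. There is a unique state $P_{s,t}z\in\St_t$ such that $\langle P_{s,t}z,f\rangle=\langle z,Q_{s,t}f\rangle$ for all $f$. If $Y^n\Rightarrow z$, then
\begin{equation}\label{lln}
Y^n+n^{-1/2}(B_t-B_s)\Rightarrow P_{s,t}z\quad\mbox{in probability.}
\end{equation}
The support of $P_{s,t}z$ is bounded in terms of that of $z$, uniformly in $s,t$. Moreover,
\begin{equation}\label{BE}
\Gamma_z(Q_{s,t}f)\le\Gamma_{P_{s,t}z}(f).
\end{equation}
\end{prop}
\pf By (A.1) in the Appendix, there is a sequence $Y^n\Rightarrow z$ whose norm is bounded in terms of the support of $z$. Start the process at time $s$ from any sequence $Y^n\Rightarrow z$, and use \eqref{upper} with $L=1$. Taking $A=\Pa$ shows that $I$ vanishes at some path $(z_r)\in{\cal K}_1$. By Proposition \ref{speed}, any such path satisfies $\langle z_t,f\rangle=\langle z,Q_{s,t}f\rangle$, so it is unique. Taking for $A$ the complement of an open neighbourhood of this path gives \eqref{lln}. The bound on the support follows from \eqref{modulus}.

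Inequality \eqref{BE} is a gradient estimate in the sense of Bakry and \'Emery \cite{BE}. To prove it, set
$$F=\langle\sigma_t(\cdot),f\rangle,\qquad \tilde F=\langle\sigma_s(\cdot),Q_{s,t}f\rangle,\qquad W^n=n^{-1/2}(B_t-B_s).$$
Let $K^n=\nabla\tilde F(Y^n)$, so that $\|K^n\|_2^2\to\gamma:=\Gamma_z(Q_{s,t}f)$. For fixed $\varepsilon\in[0,1]$, Lemma \ref{compact} allows us to apply \eqref{lln} to $Y^n+\varepsilon K^n$ along subsequences. Hence
$$F(Y^n+\varepsilon K^n+W^n)-\tilde F(Y^n+\varepsilon K^n)\to0\quad\mbox{in probability.}$$
Recall that $\|u(X)-u(\tilde X)\|_2\le{\rm Lip}(u)\|X-\tilde X\|_2$ for symmetric matrices. By \eqref{grad}, $\nabla F$ and $\nabla\tilde F$ are therefore Lipschitz for $\|\cdot\|_2$ on operator norm balls, uniformly in $n$. Subtracting the relation for $\varepsilon=0$ and using Taylor's formula, we get
$$\varepsilon\gamma\le\varepsilon\sqrt\gamma\ \Gamma_{P_{s,t}z}(f)^{1/2}+C\varepsilon^2 .$$
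Divide by $\varepsilon$ and let $\varepsilon\to0$. $\Box$

\subsection{The lower bound}
Fix $t>0$. Consider a continuous curve $(z_r)_{r_0\le r\le r_1}$ in the fixed space $\St_t$, with uniformly bounded supports, and a function $v\ge0$ in $L^1$. We say that the curve has {\it speed at most $v$} if, for every test function $f$ at time $t$, the map $r\mapsto\langle z_r,f\rangle$ is absolutely continuous and
\begin{equation}\label{weak}
\Big|\frac d{dr}\langle z_r,f\rangle\Big|\le v(r)\,\Gamma_{z_r}(f)^{1/2}\quad\mbox{a.e.}
\end{equation}
For $z=(\mu,\zeta)\in\St_t$, put $e(z)^2=\int\dist(x,\Sigma_t)^2\,\zeta(dx)$.

\begin{theo}\label{lift}
Let $t>0$, and let $(z_r)_{r_0\le r\le r_1}$ be a curve in $\St_t$ with speed at most $v$ and $e(z_{r_0})<\infty$. Then $e(z_r)<\infty$ for all $r$. Whenever $Y^n\Rightarrow z_{r_0}$, there are matrices $K^n$ such that
$$\|K^n\|_2\le\int_{r_0}^{r_1}v(r)\,dr\qquad\mbox{and}\qquad Y^n+K^n\Rightarrow z_{r_1}.$$
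\end{theo}
We prove this in Section 4, and now deduce the lower bound. Let $I(z)<\infty$, and let $v$ be the minimizer in Proposition \ref{speed}.

\medskip
a) For $t>0$, consider the curve $r\mapsto P_{r,t}z_r$, $0\le r\le t$, which ends at $z_t$. Apply \eqref{eqspeed} to the family $Q_{r,t}f$, and then use \eqref{BE}. This shows that
\begin{equation}\label{duhamel}
\mbox{the curve }(P_{r,t}z_r)_{0\le r\le t}\mbox{ has speed at most }v .
\end{equation}
Its initial point $P_{0,t}z^{\rm in}$ has finitely many outliers, because $Q_{0,t}$ preserves the bounds $0\le\psi\le1$. So $e$ is finite along the curve. Theorem \ref{lift}, applied on $[s,t]$, gives:
\begin{equation}\label{kick}
\mbox{if }Y^n\Rightarrow P_{s,t}z_s,\mbox{ then }Y^n+K^n\Rightarrow z_t\mbox{ for some }K^n\mbox{ with }\|K^n\|_2\le\int_s^tv .
\end{equation}

b) Fix an integer $q$. Set $\tau=T/q$, $t_k=k\tau$, $\ell_0=0$ and $\ell_k=\int_{t_{k-1}}^{t_k}v$. For each matrix $Y$, let $K_k(Y)$ minimize $d_\St(\sigma_{t_k}(Y+K),z_{t_k})$ over the ball $\|K\|_2\le\ell_k$, up to an error $1/n$. We take the first suitable point of a countable dense subset of the ball, so that $K_k$ is a Borel map.

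By Girsanov's theorem, there is a probability $\hat\PP$ under which
$$dY_t=n^{-1/2}d\hat B_t+\tau^{-1}K_k(Y_{t_k})\,dt,\qquad t_k\le t\le t_{k+1},\quad 0\le k<q,$$
where $\hat B$ is a Brownian matrix. Its relative entropy satisfies
\begin{equation}\label{entropy}
{\rm Ent}(\hat\PP\,|\,\PP)\le\frac n2\sum_k\frac{\ell_k^2}\tau\le\frac n2\int_0^Tv^2=nI(z).
\end{equation}
Let $\hat Y_k=Y_{t_k}+K_k(Y_{t_k})$. Then $Y_{t_{k+1}}=\hat Y_k+n^{-1/2}(\hat B_{t_{k+1}}-\hat B_{t_k})$. We claim that $\hat Y_k\Rightarrow z_{t_k}$ in $\hat\PP$-probability. This holds for $k=0$. If it holds for $k$, then \eqref{lln} gives $Y_{t_{k+1}}\Rightarrow P_{t_k,t_{k+1}}z_{t_k}$, and \eqref{kick} gives the claim for $k+1$. To apply these two statements to random matrices, pass to almost surely convergent subsequences and condition on the past.

\medskip
c) By \eqref{modulus}, with $\hat\PP$-probability tending to $1$,
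$$\sup_{t\le T}\|Y_t\|\le C,\qquad\max_k\sup_{t_k\le t\le t_{k+1}}\|Y_t-\hat Y_k\|\le C\sqrt\tau,$$
where $C$ does not depend on $q$. Now let $q=q_n$ tend to infinity slowly enough. By Lemma \ref{compact} b) and the continuity of $z$, we get $Z^n\to z$ in $\hat\PP$-probability. Let $U$ be an open neighbourhood of $z$ and $\hat a=\hat\PP(Z^n\in U)$. By Jensen's inequality,
$$\ln\PP(Z^n\in U)\ge\ln\hat a-\frac{{\rm Ent}(\hat\PP\,|\,\PP)+1}{\hat a}.$$
Since $\hat a\to1$, \eqref{entropy} yields $\liminf\frac1n\ln\PP(Z^n\in U)\ge-I(z)$.

Finally, this lower bound and Proposition \ref{tight} imply $\{I<L\}\subset{\cal K}_L$. Hence the rate function is good. $\Box$

\section{The lifting theorem}
Theorem \ref{lift} plays the role which, in optimal transport, belongs to the description of absolutely continuous curves by the continuity equation \cite[Chapter 8]{AGS}. To prove it, we discretize the curve with almost no increase in speed. We lift the discretized curve in finite dimension, and then insert the result in $Y^n$.

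In this section $t>0$ is fixed. We write $\Sigma=\Sigma_t$, $\sigma=\sigma_t$ and $d(x)=\dist(x,\Sigma)$. Recall that $0\notin\Sigma$.

\subsection{The velocity of a curve}
Let $q\in C_c^\infty(\R\setminus\Sigma)$, with $0\le q\le d$ and $|q'|\le1$. Then $\Gamma_{z_r}(0,q^2)\le C\int q^2d\zeta_r$. By \eqref{weak},
$$\Big(\int q^2d\zeta_r\Big)^{1/2}\le e(z_{r_0})+C\int v .$$
Letting $q\to d$ pointwise, we get $e(z_r)<\infty$ for all $r$.

Next we write $\Gamma_z$ as a squared norm. Let $\Omega$ be the disjoint union of $\Sigma\times\{1,\dots,m\}$ and of a set ${\cal I}$ which indexes the outliers, with multiplicity. Let $\nu$ be the measure $\tr\mu$ on each copy of $\Sigma$ and the counting measure on ${\cal I}$. Each $a\in\Omega$ has a position $\lambda_a\in\R_+$. Using the square root of $d\mu/d\tr\mu$ on $\Sigma$, and the rank condition outside $\Sigma$, we find vectors $V_a\in\R^m$ such that $\mu=\int V_aV_a^*\,\delta_{\lambda_a}\,\nu(da)$. Put
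$$Df(a,b)=V_a^*\phi[\lambda_a,\lambda_b]V_b+1_{a=b\in{\cal I}}\,\psi'(\lambda_a).$$
Then $\Gamma_z(f)=\|Df\|_z^2$, where $\|\cdot\|_z$ is the norm of $L^2(\Omega^2,\,2(\lambda_a+\lambda_b)\,\nu\otimes\nu)$.

Take a countable ${\mathbb Q}$-vector space of test functions which is dense for $C^1$ convergence on bounded sets, the supports of the approximating $\psi$ staying in a compact subset of $\R\setminus\Sigma$. For a.e. $r$, \eqref{weak} holds for all its elements. The Riesz theorem gives an element $k_r$ of the closed span of the $Df$ such that
\begin{equation}\label{velocity}
\frac d{dr}\langle z_r,f\rangle=(k_r,Df)_{z_r}\quad\mbox{a.e.},\qquad\|k_r\|_{z_r}\le v(r).
\end{equation}
By dominated convergence in the integrated identity, \eqref{velocity} extends to every $f$ with $\phi$ smooth and $\psi\in C_c^\infty(\R\setminus\Sigma)$.

If $c$ is a bounded Borel function of $(\lambda_a,\lambda_b)$, then $r\mapsto\|ck_r\|_{z_r}$ is measurable. Indeed, $k_r$ is the limit of its projections on the spans of finitely many $Df$, and the coefficients of these projections can be chosen measurable in $r$.

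\subsection{Discretization}
Fix $\varepsilon>0$, and let $R$ and $(\chi_j)_{j\in\Z}$ be given by (A.2). Let $h>0$ be small. The constants below may depend on $\varepsilon$ but not on $h$.

We choose smooth functions $\alpha:\R\to[0,\pi/2]$ and $\theta:\R\setminus\Sigma\to\R$, with $|\alpha'|\le C/h$ and $|\theta'|\le C$, as follows. On $\Sigma$, take $\alpha=0$. On a component of $\R\setminus\Sigma$ of length at most $10h$, take $\alpha=0$ and let $\theta$ be the left endpoint. On a longer component:
\begin{itemize}
\item $\theta(x)$ is the nearest endpoint if $d(x)\le h$, equals $x$ if $d(x)\ge2h$, and lies between these two points otherwise;
\item $\alpha(x)=0$ if $d(x)\le3h$, and $\alpha(x)=\pi/2$ if $d(x)\ge4h$.
\end{itemize}
We use the index set $\Z\cup\{\circ\}$. For $x\in\R$ and $j\in\Z$, set
$$\xi_\circ(x)=\sin\alpha(x),\quad x_\circ=x,\qquad\xi_j(x)=\cos\alpha(x)\,\chi_j(x/h),\quad x_j=jh .$$
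Then $\sum_i\xi_i^2=1$, and we define the Markov kernel
$$\Pi\phi(x)=\sum_{i\in\Z\cup\{\circ\}}\xi_i(x)^2\phi(x_i).$$
It spreads the mass lying near $\Sigma$ over lattice points and leaves the rest in place. If $j\in\Z$ and $\xi_j(x)\ne0$, then $d(x)\le5h$ and $|x_j-x|\le Rh$. So only the indices in $J=\{j:d(jh)\le(R+5)h\}$ occur, and $|J|\le C/h$.

To a state $z$ we associate the state $z^h=(\mu^h,\zeta^h)$. Here $\mu^h$ is the image of $\mu$ by the kernel $\Pi$, and $\zeta^h$ is the restriction to $\R\setminus\Sigma$ of
$$\sum_{a\in{\cal I}}\delta_{\theta(\lambda_a)}+m\sum_{j\in J}\delta_{jh}.$$
As $h\to0$,
\begin{equation}\label{zh}
z^h\to z,\qquad e(z^h)^2\le e(z)^2+Ch .
\end{equation}

A square matrix $S$ is a {\it model} of a state if $\sigma(S)$ is this state. For $0<\eta<h$, we build a model of $z^h$ by prescribing the eigenvalues of $S^*S$ and the vectors $E^*u_i$:
\begin{itemize}
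\item for $j\in J$, the eigenvalue $jh$ with multiplicity $m$, the vectors being the columns of $(\int\xi_j^2\,d\mu)^{1/2}$;
\item for $a\in{\cal I}$ with $d(\lambda_a)>\eta$, the eigenvalue $\theta(\lambda_a)$ with the vector $\xi_\circ(\lambda_a)V_a$.
\end{itemize}
This is possible because the outer squares of these vectors add up to $I_m$. Note that $\theta$ is the identity near every point where $\xi_\circ\ne0$.

Now fix $\bar r\in[r_0,r_1]$. Choose $\eta$ such that $z_{\bar r}$ has no outlier with $d=\eta$. For $r$ near $\bar r$, there is then no outlier in a fixed band around $\{d=\eta\}$. So there is a function $\kappa\in C_c^\infty(\R\setminus\Sigma)$ which, for these $r$, equals $1$ near the outliers with $d>\eta$ and $0$ near the others. The models $S_r$ of $z_r^h$ have a constant size near $\bar r$, since the integer $\int\kappa\,d\zeta_r$ is continuous in $r$.

Let $F$ be given by the last expression in \eqref{F}, where $\phi$ and $\psi$ are now both polynomials. For $r$ near $\bar r$,
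\begin{equation}\label{pullback}
F(S_r)=\langle z_r,\tilde f\rangle+\mbox{constant},\qquad\tilde f=\big(\Pi\phi,\ \kappa\cdot(\psi\circ\theta)\big).
\end{equation}

\begin{lem}\label{key}
There are Borel functions $c_h$ on $\R_+^2$, which do not depend on $\eta$, $r$ or $F$, such that $1\le c_h\le C$, $\limsup_{h\to0}c_h\le1+\varepsilon$ pointwise, and
$$\big\|D\tilde f/c_h(\lambda_a,\lambda_b)\big\|_{z_r}\le\|\nabla F(S_r)\|_2 .$$
\end{lem}
\pf Fix $(a,b)\in\Omega^2$. Put $x=\lambda_a$, $y=\lambda_b$, $u=V_a^*\phi V_b$, and
$$\gamma_{ij}=\xi_i(x)\xi_j(y)\,u[x_i,y_j],\qquad i,j\in\Z\cup\{\circ\}.$$
Let $\sum'$ be the sum over all pairs except $i=j\in\Z$. In \eqref{gradnorm}, discard the $m\times m$ diagonal blocks of the lattice points. This gives
$$\|\nabla F(S_r)\|_2^2\ge\iint{\sum}'\,2(x_i+y_j)\,\gamma_{ij}^2\ \nu(da)\nu(db),$$
with one modification. If $a=b\in{\cal I}$ and $d(x)>\eta$, the term $(\circ,\circ)$ is $4\theta(x)\gamma_{\circ\circ}^2$, where now $\gamma_{\circ\circ}=\xi_\circ(x)^2u'(x)+\psi'(\theta(x))$. We call this the special case.

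Points are moved only near $\Sigma$, and by $O(h)$. Hence $x\le(1+Ch)x_i$ whenever $\xi_i(x)\ne0$, and $x\le(1+Ch)\theta(x)$. Up to a factor $1+Ch$, it is therefore enough to prove
$$|D\tilde f(a,b)|\le c_h(x,y)\,|\gamma|,\qquad|\gamma|^2={\sum}'\gamma_{ij}^2 .$$
Outside the special case, $D\tilde f(a,b)=(\Pi u)[x,y]$.

\medskip
a) {\it The case $x\ne y$.} Put $A_{ij}=\xi_i(x)\xi_j(y)$ and $U_{ij}=u(x_i)-u(y_j)$. Then
\begin{equation}\label{diff}
\Pi u(x)-\Pi u(y)={\sum}'A_{ij}^2U_{ij}={\sum}'A_{ij}(x_i-y_j)\gamma_{ij}.
\end{equation}
Since $\sum A_{ij}^2=1$, the Cauchy--Schwarz inequality gives the constant $1+2Rh/|x-y|$.

\medskip
b) {\it A uniform bound for $|x-y|\le h$.} The sum \eqref{diff} has a bounded number of non-zero terms. The term $(\circ,\circ)$ is at most $|x-y|\,|\gamma_{\circ\circ}|$ in absolute value. We group the others in pairs:
$$A_{ij}^2U_{ij}+A_{ji}^2U_{ji}=(A_{ij}-A_{ji})(A_{ij}U_{ij}-A_{ji}U_{ji})+A_{ij}A_{ji}(U_{ij}+U_{ji}).$$
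Here $|A_{ij}-A_{ji}|\le C|x-y|/h$ and $|A_{ij}U_{ij}|\le Ch|\gamma_{ij}|$. If $i,j\in\Z$, then $U_{ij}+U_{ji}=0$. If one index is $\circ$, then $U_{ij}+U_{ji}=u(x)-u(y)$ and $A_{ij}A_{ji}\le A_{\circ\circ}$, so the last product is at most $|x-y|\,|\gamma_{\circ\circ}|$ in absolute value. Thus $|(\Pi u)[x,y]|\le C|\gamma|$. By continuity in $y$, this also holds for $x=y$, outside the special case.

\medskip
c) {\it The special case.} Since $\sum_i(\xi_i^2)'=0$, and $\theta'=1$ where $\xi_\circ\ne0$,
$$D\tilde f(a,a)=\theta'(x)\gamma_{\circ\circ}+\sum_{i\ne j}2\,\xi_i'(x)\,\xi_j(x)\,(x_i-x_j)\,\gamma_{ij}.$$
This is again bounded by $C|\gamma|$.

\medskip
d) {\it Sharp bounds for $x=y$.} If $d(x)>5h$, then $D\tilde f(a,b)=\gamma_{\circ\circ}$, and the constant is $1$. If $x\in\Sigma$, then $\alpha=0$ near $x$, and (A.2) gives the constant $1+\varepsilon$ after scaling by $h$.

\medskip
We take for $c_h(x,y)$ the best of the constants which apply at $(x,y)$, multiplied by $1+Ch$. $\Box$

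\subsection{Lifting in finite dimension}
By \eqref{velocity}, \eqref{pullback} and Lemma \ref{key}, the map $r\mapsto F(S_r)$ is absolutely continuous near $\bar r$, and
\begin{equation}\label{finite}
\Big|\frac d{dr}F(S_r)\Big|\le v_h(r)\,\|\nabla F(S_r)\|_2\quad\mbox{a.e.},\qquad v_h(r)=\|c_hk_r\|_{z_r}.
\end{equation}
Let ${\bf G}$ be the compact group of the isometries $S\mapsto O_1SO_2$, where $O_1,O_2$ are orthogonal and $O_2E=E$. It preserves the states.

Every ${\bf G}$-invariant polynomial is a polynomial in finitely many functions $F$. To see this, we use the first fundamental theorem for the orthogonal group \cite{We}, which says that the invariants of a family of tensors are generated by complete contractions. Invariance under $O_1$ leaves the polynomials in $A=S^*S$. Write $A$ in blocks, the first of size $m$. Invariance under $O_2$ leaves the polynomials in $\tr A_{22}^k$ and in the entries of $A_{11}$ and $A_{12}A_{22}^kA_{21}$. Expanding the projection $I-EE^*$, we see that these are polynomials in the $\tr A^k$ and in the entries of the $E^*A^kE$.

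Outside one null set, \eqref{finite} holds for all $F$ with rational coefficients, hence for all $F$. By the chain rule, it holds for every invariant polynomial.

The distance to the orbit of $S_r$ is invariant and $1$-Lipschitz. Mollify it, approximate the result in $C^1$ on a large ball by polynomials, and average over ${\bf G}$. We obtain invariant polynomials which converge uniformly to this distance on the ball, with gradients of norm at most $1+o(1)$. Hence, for $r<r'$ near $\bar r$,
\begin{equation}\label{orbit}
\dist(S_{r'},{\bf G}S_r)\le\int_r^{r'}v_h .
\end{equation}

For two states which have models, let ${\cal D}$ be the infimum of $\|S-\tilde S\|_2$ over pairs of models of equal size. Then ${\cal D}$ satisfies the triangle inequality. Indeed, appending to a model a diagonal block with entries in $\sqrt\Sigma$ gives another model. In this way, two models of the intermediate state can be given the same singular values, with multiplicities. Since they also have the same spectral measure, they then lie in the same orbit.

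We cover $[r_0,r_1]$ by finitely many intervals on which \eqref{orbit} holds. By Lemma \ref{key} and dominated convergence,
$$\limsup_{h\to0}{\cal D}(z^h_{r_0},z^h_{r_1})\le\limsup_{h\to0}\int_{r_0}^{r_1}v_h\le(1+\varepsilon)\int_{r_0}^{r_1}v .$$
For any matrix $S$, write $e(S)=\|d(S^*S)\|_2$. Letting $\varepsilon\to0$ and using \eqref{zh}, we find norm bounded sequences of square matrices $S_j,\tilde S_j$, of equal sizes, such that
\begin{equation}\label{pairs}
\begin{gathered}
\sigma(S_j)\to z_{r_0},\qquad\sigma(\tilde S_j)\to z_{r_1},\\
\limsup e(S_j)\le e(z_{r_0}),\qquad\limsup\|\tilde S_j-S_j\|_2\le\int_{r_0}^{r_1}v .
\end{gathered}
\end{equation}

\subsection{End of the proof of Theorem \ref{lift}}
Let $|Y|=(Y^*Y)^{1/2}$. Write $S\prec_\eta Y$ if there is an isometry $\iota$ such that
$$\iota E=E,\qquad\big\|\,|Y|\iota-\iota|S|\,\big\|_2\le\eta .$$
These relations can be composed, and the errors add. If $S\prec_\eta Y$, then $|Y|$ is within $2\eta$, for $\|\cdot\|_2$, of
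$$\iota|S|\iota^*+(I-\iota\iota^*)\,|Y|\,(I-\iota\iota^*).$$
This matrix is conjugate, by an orthogonal matrix fixing $E$, to $|S|\oplus M$ for some $M\ge0$. We call $M$ the remainder.

Let $(N_l)$ be the sequence attached to $z_{r_0}$ by (A.1), and fix $l$. For large $j$, we have $N_l\prec_{1/l}S_j$. The function $e$ is Lipschitz on norm balls, so the remainder $M_j$ satisfies
$$e(M_j)^2\le(e(S_j)+C/l)^2-e(N_l)^2 .$$
Define $\bar M_j$ by moving the eigenvalues of $M_j$ to nearest points of $\sqrt\Sigma$. Since $0\notin\Sigma$, we have $\|\bar M_j-M_j\|_2\le Ce(M_j)$. Now $e(N_l)\to e(z_{r_0})<\infty$. By \eqref{pairs}, there are numbers $\eta_l\to0$ such that
$$S_j\prec_{\eta_l}N_l\oplus\bar M_j\quad\mbox{for large }j .$$

For large $n$, we also have $N_l\prec_{1/l}Y^n$. The empirical distribution of the squared remainder tends to $\rho_t$, whose support is $\Sigma$. So every point of $\sqrt\Sigma$ is approached by arbitrarily many eigenvalues of this remainder. Hence, for fixed $l$ and $j$,
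$$N_l\oplus\bar M_j\prec_{3/l}Y^n\quad\mbox{for large }n .$$

A diagonal argument now gives $j=j(n)\to\infty$ such that $S_j\prec_{o(1)}Y^n$. By polar decomposition,
$$\|Y^n-O_1(S_j\oplus M^n)O_2\|_2\to0,$$
where $M^n$ is the remainder, $O_1$ is a $p\times n$ isometry, and $O_2$ is orthogonal with $O_2E=E$. By Lemma \ref{compact} b), $\sigma(S_j\oplus M^n)\to z_{r_0}$. Since $\sigma(S_j)$ has the same limit, the outlier measure of $M^n$ tends vaguely to $0$. Put
$$K^n=O_1\big((\tilde S_j-S_j)\oplus0\big)O_2 .$$
By \eqref{pairs} and Lemma \ref{compact}, $Y^n+K^n\Rightarrow z_{r_1}$ and $\limsup\|K^n\|_2\le\int v$. Shrinking $K^n$ by $o(1)$ gives the exact bound and does not change the limit. $\Box$

\section{Some applications}
We keep the assumptions of Theorem \ref{main}.

\subsection{Bulk eigenvectors do not stay localized}
When $Y_0=0$, an eigenvector of $X_t$ is uniformly distributed on the sphere. At one given time, it is therefore only exponentially unlikely to have a macroscopic component in a fixed direction. We show that, in the bulk, the cost becomes infinite over a set of times of positive measure. This holds even if the index of the localized eigenvector is allowed to change.

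\begin{prop}\label{deloc}
If $I(z)<\infty$, then for a.e. $t$ the measure $\mu_t$ has no atom in $\{x:\varrho_t(x)>0\}$. Consequently, for every compact set $A\subset\{(t,x):0<t\le T,\ \varrho_t(x)>0\}$ and every $\varepsilon>0$,
$$\lim_{n\to\infty}\frac1n\ln\PP\Big(\int_0^T\max_{i:\,(t,\lambda_i(t))\in A}|E^*u_i(t)|^2\,dt\ge\varepsilon\Big)=-\infty,$$
with the convention $\max\emptyset=0$.
\end{prop}
\pf For a.e. $t>0$, we have $\int_{t-\tau}^tv=O(\tau)$ as $\tau\to0$. Fix such a $t$, and a point $x$ with $\varrho_t(x)>0$. Let $\nu=\tr\mu_t$, and let $\nu^\tau$ be the trace of the first component of $P_{t-\tau,t}z_{t-\tau}$. We shall see that $\nu^\tau$ is very close to $\nu$ and has Cauchy tails, and that these two facts exclude an atom.

\medskip
a) Let $\chi\ge0$ be smooth and $\Lambda$-Lipschitz. Then $|\chi^2[y,y']|\le\Lambda(\chi(y)+\chi(y'))$. Hence $\Gamma(\chi^2I_m,0)\le C\Lambda^2\int\chi^2\,d\tr\mu$ for states with supports in a given bounded set. By \eqref{duhamel} and \eqref{velocity},
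\begin{equation}\label{close}
\big|\,\|\chi\|_{L^2(\nu)}-\|\chi\|_{L^2(\nu^\tau)}\big|\le C\Lambda\tau .
\end{equation}

b) For $R_w(a)=(w-a)^{-1}$, one computes $L_rR_w=\beta_r(w)R_w^2-g_r(w)R_w$. By (F1) and \eqref{char}, for large real $w$ the function $c_{r,t}(w)/(\omega_{r,t}(w)-a)$ solves the backward equation with final value $R_w$. Its coefficients in powers of $1/w$ are polynomials in $a$. Therefore, with $c=1-\tau g_t(w)$,
$$\int\frac{\nu^\tau(dy)}{w-y}=\int\frac{\tr\mu_{t-\tau}(da)}{\Delta(w,a)},\qquad\Delta(w,a)=cw-(\delta-1)\tau-\frac ac .$$
This identity extends analytically to the upper half plane, where ${\rm Im}\,\Delta\ge{\rm Im}\,w$. Let $w$ tend to a real point $y$ in a small fixed neighbourhood of $x$. For small $\tau$,
$$\Delta(y,a)=y-a+O(\tau),\qquad{\rm Im}\,\Delta(y,a)=\pi\tau\varrho_t(y)\big(y+a/|c|^2\big)\asymp\tau .$$
So, in this neighbourhood, $\nu^\tau$ has a density
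$$q_\tau(y)\asymp\int\frac{\tau\,\tr\mu_{t-\tau}(da)}{(y-a)^2+\tau^2}.$$
In particular, for some $c_0>0$ independent of $\tau$,
\begin{equation}\label{harnack}
q_\tau(y)\ge\frac{c_0\,q_\tau(y')}{1+(y-y')^2/\tau^2}.
\end{equation}

c) Suppose that $\nu(\{x\})>0$. Apply \eqref{close} to a bump function equal to $1$ at $x$ and supported in $[x-M_0\tau,x+M_0\tau]$. If $M_0$ is large, $\nu^\tau$ gives this interval a mass at least $\nu(\{x\})/4$. By \eqref{harnack}, there is $c_1>0$ such that, for each $M\ge M_0$ and all small $\tau$,
$$\nu^\tau([x+2M\tau,x+3M\tau])\ge c_1/M .$$
Apply \eqref{close} to a bump function equal to $1$ on this last interval and supported in $[x+M\tau,x+4M\tau]$. We get
$$\sqrt{c_1/M}\le C/M+\nu\big((x,x+4M\tau]\big)^{1/2}.$$
Letting $\tau\to0$, and then $M\to\infty$, gives a contradiction.

\medskip
d) The functional $z\mapsto\int_0^T\max\{\tr\mu_t(\{x\}):(t,x)\in A\}\,dt$ is upper semicontinuous on $\Pa$, by Fatou's lemma. It vanishes where $I<\infty$. The second assertion is the upper bound for the closed set on which this functional is at least $\varepsilon$. $\Box$

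\subsection{An LDP for the spectral measure alone}
For a path $\mu$ starting from the first component of $z^{\rm in}$, let $I_0(\mu)$ be the supremum in \eqref{rate} restricted to $\psi=0$. This is the action given by the exponential martingales of $\mu^n$ alone.

\begin{prop}\label{naive}
The process $\mu^n$ satisfies an LDP, for the uniform convergence of each moment, with speed $n$ and good rate function
$$I_1(\mu)=\inf\{I(\mu,\zeta):(\mu,\zeta)\in\Pa\}.$$
If $z^{\rm in}$ has no outlier and $\mu_t$ is carried by $\Sigma_t$ for all $t$, then $I_1(\mu)=I_0(\mu)$. On the other hand, for $m=1$ and $Y_0=0$, there are paths with $I_1(\mu)=\infty$ and $I_0(\mu)$ arbitrarily small.
\end{prop}
\pf The LDP follows from the contraction principle. We always have $I_1\ge I_0$. In the first situation, $\zeta\equiv0$ is allowed and gives equality.

Now let $m=1$ and $Y_0=0$. Let $a_t$ solve $\dot a_t=\beta_t(a_t)$, with $a_0$ so large that $a_t$ stays to the right of all the sets $\Sigma_s$. For small $\varepsilon$, put
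$$\mu_t=(1-w_t)\rho_t+w_t\delta_{a_t},\qquad w_t=\varepsilon t^2 .$$
By the rank condition, $\zeta_t$ would have an atom at $a_t$ for every $t>0$. This is impossible for a continuous path with $\zeta_0=0$. So $I_1(\mu)=\infty$.

Applying \eqref{Ln} to $n^{-1}\tr\phi(X_t)$ gives $\frac d{dt}\int\phi\,d\rho_t=\int L_t\phi\,d\rho_t$. Moreover, for $a\notin\Sigma_t$,
$$L_t\phi(a)=\beta_t(a)\phi'(a)-\int\frac{a+y}{a-y}\,\phi[a,y]\,\rho_t(dy).$$
It follows that
$$\frac d{dt}\int\phi\,d\mu_t-\int L_t\phi\,d\mu_t=\int\Big(\dot w_t(a_t-y)+w_t\frac{a_t+y}{a_t-y}\Big)\phi[a_t,y]\,\rho_t(dy).$$
On the other hand, $\Gamma(\phi,0)\ge4w_t(1-w_t)\int(a_t+y)\,\phi[a_t,y]^2\rho_t(dy)$. By the Cauchy--Schwarz inequality,
$$I_0(\mu)\le C\int_0^T\Big(\frac{\dot w_t^2}{w_t}+w_t\Big)dt=O(\varepsilon).\qquad\Box$$

\section{Appendix}
{\bf (A.1) Finite approximations of a state.}

\medskip\noindent
{\it Let $z=(\mu,\zeta)\in\St_t$. There are non-negative matrices $N_l$ with the following properties. The spectrum of $N_l^2$ lies in $\Sigma_t\cup{\rm supp}\,\zeta$, and $\sigma_t(N_l)\to z$, $e(\sigma_t(N_l))\to e(z)$. For every norm bounded sequence $Y^j$, of any sizes, with $\sigma_t(Y^j)\to z$, and for every $l$, we have $N_l\prec_{1/l}Y^j$ for large $j$.}

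\medskip
In particular, every state is the limit of a sequence $Y^n\Rightarrow z$. It suffices to let $l$ grow slowly, and to append to $N_l$ a suitable diagonal block with entries in $\sqrt{\Sigma_t}$, followed by $p-n$ zero rows.

\medskip
\pf We follow the classical proof of the Weyl--von Neumann theorem. We transport $\mu$ and $\zeta$ by $x\mapsto\sqrt x$. Take a grid of small mesh $\eta$ which avoids their atoms, and keep the $O(1/\eta)$ cells $\Delta$ at distance at most $\eta$ from $\sqrt{\Sigma_t}$. For such a cell, let $s_\Delta$ be a nearest point of $\sqrt{\Sigma_t}$, and let $r_\Delta=\rk\mu(\Delta)$. Finitely many outliers lie outside these cells. Isolate each of them in a small interval $\Delta$, and let $s_\Delta$ be its position and $r_\Delta$ its multiplicity.

In all cases, $\mu(\Delta)=F_\Delta^*F_\Delta$ for some $r_\Delta\times m$ matrix $F_\Delta$. Stacking the $F_\Delta$ gives a matrix with orthonormal columns. Let $N$ be the matrix $\bigoplus s_\Delta I_{r_\Delta}$, written in an orthonormal basis which begins with these columns. As $\eta\to0$, we have $\sigma_t(N)\to z$ and $e(\sigma_t(N))\to e(z)$.

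Let $P^j_\Delta$ be the spectral projection of $|Y^j|$ on $\Delta$. Then $E^*P^j_\Delta E\to F_\Delta^*F_\Delta$, and $\rk P^j_\Delta\ge r_\Delta$ for large $j$. By polar decomposition, there are isometries $\iota_\Delta$ from $\R^{r_\Delta}$ into the range of $P^j_\Delta$ such that $\iota_\Delta F_\Delta-P^j_\Delta E\to0$. Their direct sum $\iota$ satisfies $\iota E-E\to0$. The singular values in an isolating interval converge to $s_\Delta$, so only the cells contribute to the following limit:
$$\limsup_j\big\|\,|Y^j|\iota-\iota N\big\|_2^2\le\frac C\eta\cdot m\,(2\eta)^2 .$$
Finally, compose $\iota$ with an orthogonal matrix $O^j$ such that $O^j\iota E=E$ and $\|O^j-I\|_2\to0$. One can take $O^j$ to act in a space of dimension at most $2m$. It remains to choose $\eta=\eta_l$ small enough. $\Box$

\vspace{.5cm}\noindent
{\bf (A.2) A partition of unity.}

\medskip\noindent
{\it For each $\varepsilon>0$, there are $R\ge1$ and a smooth function $\chi_0\ge0$, supported in $[-R,R]$, with the following properties. The translates $\chi_j(x)=\chi_0(x-j)$ satisfy $\sum_{j\in\Z}\chi_j^2=1$. For all $x\in\R$ and all $u:\Z\to\R$,}
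\begin{equation}\label{lorentz}
\Big|\sum_j(\chi_j^2)'(x)\,u(j)\Big|\le(1+\varepsilon)\Big(\sum_{i\ne j}\chi_i(x)^2\chi_j(x)^2\,u[i,j]^2\Big)^{1/2}.
\end{equation}
We use a truncated Cauchy density, because the derivative of a Cauchy density $q$ is $2q(x)\,{\rm p.v.}\!\int q(y)(y-x)^{-1}dy$. Smoothing by Cauchy laws is also used, at speed $n^2$, in \cite{GZ}.

\medskip
\pf Let $L$ be large and $R=L^2$. Let $\vartheta:\R\to[0,1]$ be smooth, equal to $1$ on $[-\frac12,\frac12]$ and supported in $[-1,1]$. With $y_j=j-x$, put
$$q_j=\frac L{\pi(y_j^2+L^2)},\qquad Z=\sum_jq_j\,\vartheta(y_j/R)^2,\qquad\chi_j=\vartheta(y_j/R)\sqrt{q_j/Z},$$
and $w_j=\chi_j^2$. All the estimates below are uniform in $x$.

Let $\tau=x+\sqrt{-1}\,L$, so that $\pi q_j={\rm Im}\,(j-\tau)^{-1}$. With symmetric summation,
$$\sum_j\frac1{j-\tau}=-\pi\cot\pi\tau=\sqrt{-1}\,\pi+O(e^{-L}),$$
and the derivative in $x$ is $O(e^{-L})$. Estimating the tails gives $Z=1+O(L^{-1})$ and $Z'=O(L^{-3})$. Next, sum over $j\ne i$ the identity
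$$\frac1{(i-j)(j-\tau)}=\frac1{i-\tau}\Big(\frac1{i-j}+\frac1{j-\tau}\Big)$$
and take imaginary parts. We get
$$\sum_{j\ne i}\frac{q_j}{i-j}=\frac{y_i}{y_i^2+L^2}+O(L^{-2}).$$
For $|y_i|\le R$, the truncation changes this sum by $O(LR^{-2}\ln R)$, and the division by $Z$ changes it by $O(L^{-2})$. So the same expansion holds for $H_i=\sum_{j\ne i}w_j/(i-j)$.

Put $r_i=w_i'-2w_iH_i$. Then $\sum_ir_i=0$. Since $q_i'/q_i=2y_i/(y_i^2+L^2)$,
$$|r_i|\le CL^{-2}w_i+CR^{-1}\sqrt{q_iw_i}\ 1_{R/2\le|y_i|\le R}.$$
Now
$$\sum_iw_i'\,u(i)=\sum_{i\ne j}w_iw_j\,u[i,j]+\sum_{i\ne j}r_iw_j(i-j)\,u[i,j].$$
Apply the Cauchy--Schwarz inequality to both sums, with the weights $w_iw_j$. The first sum gives the constant $1$ in \eqref{lorentz}. The second gives the square root of
$$\sum_{i,j:\,w_i>0}\frac{r_i^2}{w_i}\,w_j(i-j)^2\le C\sum_{i:\,w_i>0}\frac{r_i^2}{w_i}(y_i^2+L^3)\le C\Big(\frac{L^3}{L^4}+\frac LR\Big)=O(L^{-1}).$$
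Here we used $\sum_jw_jy_j^2=O(L^3)$ and $\sum_{|y_i|\ge R/2}q_i=O(L/R)$. Taking $L$ large proves \eqref{lorentz}. $\Box$

\end{document}
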